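\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\eps}{\varepsilon}
\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\LL}{\mathcal L}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}
\title{Maximum likelihood for block maxima in mixture models with heavy-tailed impurity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the maximum likelihood fit of the generalised extreme value distribution to independent block maxima from a mixture of a Gumbel-domain law and a regularly varying impurity, whose weight depends on the block length. We assume von Mises conditions for both components, and growth conditions for the number of blocks and for the largest admissible shape. Between the Gumbel and Fr\'echet regimes the fitted shape does not stay between the extreme value indices of the components. It tends to infinity at an explicit rate, and it returns to the index of the impurity by a jump at an explicit point. The range of divergence includes arrays whose maxima have a Gumbel or a Fr\'echet limit. We also treat return levels, a class of truncated impurities and, when the limit law has an atom of mass above one half, the other roots of the likelihood equations.
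\end{abstract}

\section{Introduction}
Let $X_{n1},\dots,X_{nk_n}$ be independent with the distribution function
\begin{equation}\label{mix}
F_n=(1-\eps_n)F_1+\eps_nF_2,\qquad \eps_n\in(0,1/2],\quad k_n\to\infty,
\end{equation}
where $F_1$ is in the Gumbel domain of attraction and the \emph{heavy-tailed impurity} $F_2$ has a regularly varying tail of index $-\alpha$. For Weibull $F_1$, the limit laws of $\max_jX_{nj}$ were studied by Panov and Morozova \cite{PM}. A small amount of impurity gives the Gumbel law, a large amount gives the Fr\'echet law, and a critical amount gives a law with an atom at its left endpoint. Hu et al.\ \cite{Hu} obtained similar left-truncated limits for competing sources under power normalisation.

A statistician who observes such maxima usually does not know that they come from a mixture, and fits the generalised extreme value (GEV) distribution. \emph{Which shape parameter does this fit report?} The components have extreme value indices $0$ and $1/\alpha$. One may therefore expect a value in $[0,1/\alpha]$, and the correct value whenever the limit law is of extreme value type. We show that both expectations are wrong.

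The likelihood theory for this family goes back to Smith \cite{Smith}. For exact GEV samples, B\"ucher and Segers \cite{BS17} proved asymptotic normality, and Zhang and Shaby \cite{ZS} studied global optimality. For block maxima from one fixed distribution, Dombry \cite{D} proved that a consistent local maximiser exists, and Dombry and Ferreira \cite{DF} proved asymptotic normality. B\"ucher and Segers \cite{BS18} allow general triangular arrays, but they fit the Fr\'echet family with known endpoint and assume that certain sample averages converge to their Fr\'echet values. The endpoint is also known in the recent regression model of Reverbel and Segers \cite{RS}. In applications, Ne\v slehov\'a, Embrechts and Chavez-Demoulin \cite{NEC} warned that mixtures and contamination can mislead tail estimates. We know of no earlier limit theorem for the GEV fit across a transition between two domains of attraction.

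Our main result is Theorem~\ref{thm1} in Section~\ref{s2}. Under von Mises conditions on the components, and growth conditions on the number of blocks and the admissible shapes, it gives the first-order behaviour of the fitted shape on both sides of a single jump point. For instance, at the discontinuous law of \cite{PM} the fitted shape grows like an explicit multiple of $\log\log k_n$. The fitted distribution then has infinite mean, however large $\alpha$ is. The reason is that the free endpoint of the fitted law moves next to the narrow cluster of maxima produced by $F_1$. On the logarithmic scale measured from this endpoint, the sample consists of two distant groups.

Section~\ref{s3} extends the formula to a range of truncated impurities. Section~\ref{s4} shows that, when the atom has mass above $1/2$, no other root of the likelihood equations gives a reasonable answer. The proofs are in the appendices.

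\section{Von Mises-RV mixture}\label{s2}
Write $\bar F=1-F$. We assume that both components have infinite right endpoints and, for large $x$, positive continuous densities $f_1,f_2$ such that
\[\tag{C1}\label{C1}
a:=\bar F_1/f_1\ \text{ is continuously differentiable and }\ \lim_{x\to\infty}a'(x)=0,
\]
\[\tag{C2}\label{C2}
\lim_{x\to\infty}xf_2(x)/\bar F_2(x)=\alpha\in(0,\infty).
\]
Condition \eqref{C1} covers the Weibull, normal, gamma and lognormal laws. Define $c_n$ by $k_n(1-\eps_n)\bar F_1(c_n)=1$ and put
\[
s_n=a(c_n),\qquad \ell_n=\log(c_n/s_n),\qquad q_n=k_n\eps_n\bar F_2(c_n),\qquad p_n=1-e^{-q_n}.
\]
Thus $q_n$ is the expected number of impure observations above the typical maximum of the first component. We have $\ell_n\to\infty$, and $\ell_n\sim\log\log k_n$ for the Weibull law.

The normalised maximum has a Gumbel limit if $q_n\to0$ and a Fr\'echet limit if $q_n\to\infty$. If $q_n\to q\in(0,\infty)$, then $\max_jX_{nj}/c_n$ converges to
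\begin{equation}\label{disc}
H(x)=e^{-qx^{-\alpha}}\,\mathbb I\{x\ge1\},
\end{equation}
which is the discontinuous type found in \cite{PM}. In our setting these three facts follow from \eqref{L1} and \eqref{L2} below.

We observe independent copies $Y_1,\dots,Y_{m_n}$ of $\max_jX_{nj}$, where $m_n\to\infty$. For $\theta=(\xi,\mu,\sigma)$ with $\sigma>0$, the GEV density on its support and the log-likelihood are
\[
g_\theta(y)=\frac{t^{1+\xi}e^{-t}}{\sigma},\quad t=\Bigl(1+\xi\frac{y-\mu}{\sigma}\Bigr)^{-1/\xi},\qquad \LL(\theta)=\frac1{m_n}\sum_{i}\log g_\theta(Y_i).
\]
For $\xi=0$ we take the limit, and for $\xi=-1$ we set $g_\theta=1/\sigma$ at the endpoint. The likelihood is unbounded for $\xi<-1$ and for $\xi>m_n-1$, see \cite{D,ZS}, so some restriction is needed. Let $\hat\theta_n=(\hat\xi_n,\hat\mu_n,\hat\sigma_n)$ be any maximiser of $\LL$ subject to $-1\le\xi\le\Xi_n$, where
\[\tag{C3}\label{C3}
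\ell_n\le\Xi_n=o(m_n/\log m_n),\qquad \log\log m_n=O(\ell_n).
\]
In the Weibull case one can take $m_n$ of the order of any positive power of $k_n$, and $\Xi_n=\sqrt{m_n}$. A maximiser exists with probability tending to one, see Appendix~\ref{aB}.

Finally, put $q_n^*=\log\ell_n-\log\log\ell_n$, and for $p\in(0,1)$ let $\kappa(p)$ be the unique positive root of
\begin{equation}\label{kappa}
\kappa=p-\frac{p}{p+(1-p)e^{1/\kappa}}.
\end{equation}
This is the scale of the Gumbel law fitted by maximum likelihood to a Bernoulli$(p)$ variable.

\begin{theorem}\label{thm1}
Assume \eqref{C1}--\eqref{C3}.
\begin{enumerate}[(i)]
\item If $\limsup(q_n-q_n^*)<0$, then
\begin{equation}\label{main}
\hat\xi_n=\kappa(p_n)\,\ell_n\,(1+o_P(1))+o_P(1).
\end{equation}
\item If $\liminf(q_n-q_n^*)>0$, then $\hat\xi_n\to1/\alpha$ in probability.
\end{enumerate}
\end{theorem}
\begin{proof} See Appendix~\ref{aC}.\end{proof}

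Since $\kappa(1-e^{-q})$ is equivalent to $q$ as $q\to0$ and to $1/q$ as $q\to\infty$, we obtain Table~\ref{tab}. The estimator leaves zero continuously, when $q_n$ is of order $1/\ell_n$. It returns discontinuously: for any fixed $\delta>0$, it is about $\ell_n/\log\ell_n$ at $q_n=q_n^*-\delta$ and about $1/\alpha$ at $q_n=q_n^*+\delta$. We make no claim for $q_n-q_n^*\to0$.

\begin{table}[ht]
\centering
\caption{Limit law of the maximum and behaviour of $\hat\xi_n$ in probability}\label{tab}
\begin{tabular}{l|l|l}
\hline
Amount of impurity&Limit law&Fitted shape\\\hline
$q_n\ell_n\to0$&Gumbel&$\hat\xi_n\to0$\\
$q_n\ell_n\to\gamma\in(0,\infty)$&Gumbel&$\hat\xi_n\to\gamma$\\
$q_n\ell_n\to\infty$, $q_n\to0$&Gumbel&$\hat\xi_n\sim q_n\ell_n\to\infty$\\
$q_n\to q\in(0,\infty)$&discontinuous&$\hat\xi_n\sim\kappa(1-e^{-q})\ell_n\to\infty$\\
$q_n\to\infty$, $q_n\le q_n^*-\delta$&Fr\'echet&$\hat\xi_n\sim\ell_n/q_n\to\infty$\\
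$q_n\ge q_n^*+\delta$&Fr\'echet&$\hat\xi_n\to1/\alpha$\\\hline
\end{tabular}
\end{table}

The location and scale do not compensate for the large shape. Let $\hat Q_n(u)$ be the $u$-quantile (return level) of the fitted law.

\begin{corollary}\label{cor}
Assume \eqref{C1}--\eqref{C3} and $p_n\to p\in(0,1)$. Put $t_p=1-\kappa(p)/p$. Then, in probability,
\[
\frac{\hat Q_n(u)}{c_n}\to1\quad\text{if }0<u<e^{-t_p},
\]
\[
\frac1{\ell_n}\log\frac{\hat Q_n(u)}{c_n}\to\kappa(p)\log\frac{t_p}{\log(1/u)}>0\quad\text{if }e^{-t_p}<u<1.
\]
\end{corollary}
\begin{proof} See Appendix~\ref{aD}.\end{proof}

On the scale of \eqref{disc}, the fitted law therefore splits into an atom at $1$ and a mass that escapes to infinity. Nothing remains on the range where the impure maxima lie. For $p=1/2$ we have $\kappa\approx0.417$ and $t_p\approx0.166$. In the Weibull case the $0.99$-quantile is then overestimated by the factor $(\log k_n)^{\gamma+o_P(1)}$ with $\gamma\approx1.17$.

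\section{Von Mises-truncated RV mixture}\label{s3}
As in the second model of \cite{PM}, replace $F_2$ in \eqref{mix} by $\widetilde F_2=\min\{F_2/F_2(M_n),1\}$. Accordingly, let $q_n=k_n\eps_n(1-\widetilde F_2(c_n))$ and $p_n=1-e^{-q_n}$.

\begin{theorem}\label{thm2}
Assume \eqref{C1}--\eqref{C3}, $\liminf M_n/c_n>1$ and $\sup_nq_n<\infty$. Then \eqref{main} holds in the truncated model. If $p_n\to p\in(0,1)$, the conclusions of Corollary~\ref{cor} hold as well.
\end{theorem}
\begin{proof} See Appendix~\ref{aD}.\end{proof}

Under \eqref{C2}, this includes the regimes leading to the limit laws I and III of \cite[Theorem~2]{PM}. Thus a mixture of a Weibull law and a bounded law can produce an arbitrarily large fitted shape.

\section{Roots of the likelihood equations}\label{s4}
The estimator is often defined as a suitable local maximiser, as in \cite{D}. One may hope that such a point with a moderate shape survives in the model \eqref{mix}. This fails when the atom of \eqref{disc} has mass above $1/2$.

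\begin{theorem}\label{thm3}
In the non-truncated model, assume \eqref{C1}--\eqref{C3} and $p_n\to p\in(0,1/2)$. Then for every $\delta>0$, with probability tending to one, the equation $\nabla\LL(\theta)=0$ has no solution with $-1+\delta\le\xi\le p\ell_n/2$.
\end{theorem}
\begin{proof} See Appendix~\ref{aE}.\end{proof}

\section{Conclusion}
Under \eqref{C1}--\eqref{C3} we have established the following.
\begin{enumerate}
\item Convergence of the maxima to an extreme value law does not imply consistency of the GEV fit. The limit law changes when $q_n$ is of order one, while the fitted shape is wrong from order $1/\ell_n$ up to the jump at $q_n^*$.
\item At the discontinuous law, the fitted shape and the relative errors of high return levels diverge at explicit rates. Truncation at a level $M_n$ with $\liminf M_n/c_n>1$ does not remove the effect.
\item Without truncation, and with an atom of mass above $1/2$, every root of the likelihood equations has a shape close to $-1$ or of order at least $\ell_n$.
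\end{enumerate}
These results are asymptotic and $\ell_n$ grows slowly. We have not studied the size of the effect in finite samples.

\appendix
\section{The sample of maxima}\label{aA}
We drop the index $n$ and take $n$ large. Constants $C$ do not depend on $n$, and ``w.h.p.'' means with probability tending to one. The average over an index set $S$ is $\av\cdot_S$, and $\av\cdot$ is the average over the whole sample. The fit is affine equivariant, so we work with $Z_i=(Y_i-c)/s$. Put
\[
R=e^\ell=c/s,\qquad b=R^{1/4},\qquad w=1-p=e^{-q},\qquad D_0=-\min_iZ_i .
\]
For $z\ge-R/2$ let $\Lambda_1(z)=k(1-\eps)\bar F_1(c+sz)$, $\Lambda_2(z)=k\eps\bar F_2(c+sz)$ and $\Lambda=\Lambda_1+\Lambda_2\le k$. On this half-line $Z$ has the distribution function $(1-\Lambda/k)^k$ and a density
\begin{equation}\label{dens}
\varphi\le e\,|\Lambda'|\,e^{-\Lambda}.
\end{equation}

Fix $\eta\in(0,1/2]$. Eventually $|a'|\le\eta$ on $[c/2,\infty)$. We have $\Lambda_1(0)=1$, $(\log\Lambda_1)'=-s/a(c+sz)$ and $|a(c+sz)/s-1|\le\eta|z|$. Hence $|\log\Lambda_1|\ge\eta^{-1}\log(1+\eta|z|)$. Comparing derivatives gives $|\log(a(c+sz)/s)|\le\eta|\log\Lambda_1|$, so $|\Lambda_1'|\le\max(\Lambda_1^{1/2},\Lambda_1^2)$. As $\eta$ is arbitrary, $\Lambda_1(z)\to e^{-z}$ for fixed $z$, and for every $N$
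\begin{equation}\label{L1}
\begin{aligned}
&\Lambda_1+|\Lambda_1'|\le C(1+z)^{-N}&&(z\ge0),\\
&\Lambda_1\ge(1+|z|)^N/C,\quad|\Lambda_1'|\le\Lambda_1^2&&(-R/2\le z\le0).
\end{aligned}
\end{equation}
Also $(\log(x/a(x)))'\le2/a(x)$ for large $x$, which gives $\ell\le C+2\log k$.

By \eqref{C2}, uniformly in $z\ge-R/2$,
\begin{equation}\label{L2}
(R+z)|\Lambda_2'|/\Lambda_2\to\alpha .
\end{equation}
In particular,
\begin{equation}\label{L3}
\Lambda_2(0)=q,\qquad|\Lambda_2'|\le Cq/R,\qquad\Lambda_2(z)\le Cq(1+z/R)^{-\alpha/2}\ \text{ for }z\ge0.
\end{equation}
Let $\rho=R$ if $q\le1$, and otherwise define $\rho$ by $\Lambda_2(\rho-R)=1$. Write $x=(R+z)/\rho$. By \eqref{L2}, $R\le\rho\le R\max(1,q)^{2/\alpha}$ and
\begin{equation}\label{L4}
\Lambda_2\le2px^{-\alpha/2}\ \text{ if }x\ge1,\qquad\Lambda_2\ge x^{-\alpha/2}\ \text{ if }x\le1<q.
\end{equation}

Let $I=\{i:Z_i>b\}$, and let $B$ consist of the other indices except that of the minimum. Put $\hat p=|I|/(m-1)$, $\hat w=|B|/(m-1)$, and $U_i=(Z_i-b)/\rho$ for $i\in I$.

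\begin{lemma}\label{sample}
\begin{enumerate}[(a)]
\item For every $\delta\in(0,1)$, w.h.p.\ $D_0\le R^\delta$. In particular, w.h.p.\ the observations are distinct.
\item If $\liminf q\ell>0$, then $\varphi(z)\le Cp/\rho$ and $\P\{Z>z\}\le Cpx^{-\alpha/2}$ for $z\ge b$.
\item If $w\ell\to\infty$, then in probability $D_0\to\infty$, $|B|\to\infty$, $\hat w/w\to1$ and $\av{|\log(1+Z/D_0)|}_B\to0$.
\item If both assumptions hold, then $\hat p/p\to1$ in probability, and $\av{U^{-1/2}}_I$, $\av{|\log U|}_I$ and $1/\inf_u\av{|U-u|}_I$ are $O_P(1)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) We have $m\P\{Z\le-R^\delta\}\le m\exp(-R^{\delta N}/C)$. This tends to zero for large $N$, since $\log m\le R^C$ by \eqref{C3}.

(b) For $z\ge b$ we have $R+z\le(1+z)^4$ and $1/p\le C(1+z)$. So \eqref{L1} gives $\Lambda_1+|\Lambda_1'|\le Cp(R+z)^{-N}$ for every $N$. By \eqref{dens} and \eqref{L2},
\[
\varphi\le C(p+\Lambda_2)e^{-\Lambda_2}/(\rho x).
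\]
For $x\ge1$ both claims now follow from \eqref{L4} and $\P\{Z>z\}\le\Lambda(z)$. If $x<1$, then $q>1$ and $p>1/2$. The tail bound is then trivial, and the density bound follows from $1/x\le\Lambda_2^{2/\alpha}$.

(c) Here $q\le\log\ell$, so $q^2=o(k)$, and $\Lambda(b)=q+O(R^{-1/2})$. Hence $\P\{Z\le b\}\sim w$, and $\P\{Z\le z\}\sim w\exp(-e^{-z})$ for fixed $z$. Since $mw\to\infty$, the first three claims follow.

By \eqref{dens}, \eqref{L1}, \eqref{L3} and $q/R\le b^{-3}$, we have $\varphi\le Cw(1+|z|)^{-3}$ on $[-R/2,b]$. Condition on $D_0=D\in[1,R/2]$, on the index of the minimum and on $B$. The $Z_i$, $i\in B$, then have density at most $C(1+|z|)^{-3}$ on $(-D,b]$. Splitting the integral at $-D/2$, we get
\[
\int_{-D}^\infty|\log(1+z/D)|\,(1+|z|)^{-3}\,dz\le C/D.
\]
Markov's inequality gives the last claim.

(d) Now $\P\{Z>b\}\sim p$, and $mp\to\infty$ because $m/\ell\to\infty$. Given $I$, the $U_i$ are i.i.d. By (b), their density is at most $C$ and $\P\{U>u\}\le Cu^{-\alpha/2}$. Markov's inequality bounds the first two averages. For the third, split $I$ into pairs and use $|U_i-u|+|U_j-u|\ge|U_i-U_j|$. The right side exceeds $1/(4C)$ with probability at least $1/2$, independently for different pairs.
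\end{proof}

\section{Bounds for the likelihood}\label{aB}
The statements of this appendix are deterministic. Let $\xi>0$, and let $-D$, with $D>D_0$, be the left endpoint of $g_\theta$. Put $V_i=\log(Z_i+D)$ and $\nu=\log(\sigma/\xi)$. Then $t_i=e^{(\nu-V_i)/\xi}$ and $\LL=-\log\xi-\av V+\av{\log t-t}$. Define
\[
K_S(r)=\log\av{e^{-r(V-\av V_S)}}_S ,
\]
and write $K$ for the whole sample. These functions are convex and nonnegative, and they vanish at $0$. Maximising over $\nu$ gives the standard profile likelihood (compare \cite{BS18,ZS})
\begin{equation}\label{prof}
\LL^*(D,\xi)=-1-\log\xi-\av V-K(1/\xi),\quad\text{attained at }\nu=\av V-\xi K(1/\xi).
\end{equation}
The next lemma allows us to discard observations close to the endpoint.

\begin{lemma}\label{del}
Let $S$ omit $j\ge1$ indices, and suppose that $\vartheta=(1+\xi)j/m<1$. Then
\[
\LL^*(D,\xi)\le-1-\log\xi-\av V_S-K_S\bigl((1-\vartheta)/\xi\bigr)+\vartheta\log(1+\xi).
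\]
\end{lemma}
\begin{proof}
Put $f=j/m$ and $\Delta=\av V_S-\av V_{S^c}$, so that $\av V=\av V_S-f\Delta$. By Jensen's inequality on $S^c$ and $1-f\ge1-\vartheta$,
\[
e^{K(1/\xi)}\ge\vartheta\,\frac{e^{(1-f)\Delta/\xi}}{1+\xi}+(1-\vartheta)e^{-f\Delta/\xi+K_S(1/\xi)}.
\]
Concavity of the logarithm and $\vartheta-f=\xi f$ give
\[
K(1/\xi)\ge f\Delta-\vartheta\log(1+\xi)+(1-\vartheta)K_S(1/\xi).
\]
Finally, $(1-\vartheta)K_S(r)\ge K_S((1-\vartheta)r)$ by convexity.
\end{proof}
For $j=1$, both $\vartheta$ and $\vartheta\log(1+\xi)$ are $o(1)$ uniformly in $\xi\le\Xi$, by \eqref{C3}.

\begin{lemma}\label{env}
\begin{enumerate}[(a)]
\item If $-1\le\xi\le0$, then $\LL(\theta)\le-\log\inf_u\av{|Z-u|}$.
\item If $A\ge1$, $-1\le\xi\le A$ and $r>0$, then
\[
\LL(\theta)\le C_A-\log\sigma-\Bigl(1+\frac1{2A}\Bigr)\av{\mathbb I\{|Z-\mu|>r\}}\log(1+r/\sigma).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
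(a) The density is log-concave. Let it have maximum $M$ at $u$. If $g_\theta(z)=Me^{-v}$ with $v\ge0$, integration between $u$ and $z$ gives
\[
1\ge M|z-u|\int_0^1e^{-vy}dy\ge M|z-u|/(1+v).
\]
Hence $\LL\le\log M+1-M\av{|Z-u|}\le-\log\av{|Z-u|}$.

(b) The standardised argument is $y=\int_t^1v^{-\xi-1}dv$, and it suffices to bound $t^{1+\xi}e^{-t}(1+|y|)^{1+1/(2A)}$. If $t\ge1$, then $1+|y|\le t$. If $t<1$ and $\xi\le-1/2$, then $y\le2$. Otherwise $1+y\le t^{-\xi^+}(1-\log t)$, and the product is at most $t^{1/2}(1-\log t)^2$.
\end{proof}

The function $(\theta,z)\mapsto g_\theta(z)$ is upper semicontinuous for $\xi\ge-1$. For distinct observations, apply (b) with $A=\Xi$ and with $r$ less than half the smallest spacing. Since $(1+1/(2\Xi))(1-1/m)>1$, the value $\log\sigma$ is bounded on every upper level set of $\LL$. The choice $r=|\mu|/2$ then bounds $\mu$. So a maximiser exists.

Next, put
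\[
\psi_p(r)=pr+\log(1-p+pe^{-r}),\qquad\Phi_p(u)=\log u+\psi_p(1/u).
\]
The function $\psi_p$ is convex, and $r\psi_p'(r)=rpw(e^r-1)/(p+we^r)$ increases from $0$ to $\infty$ on $r\ge0$. Equation \eqref{kappa} reads $\kappa=\psi_p'(1/\kappa)$. It therefore has a unique root, which is continuous in $p$ and less than $p$. By \eqref{kappa}, $\kappa\sim p$ as $p\to0$. As $p\to1$, the value $r\psi_p'(r)$ tends to $0$ at $r=(1-\delta)q$ and to $\infty$ at $r=q$, so $\kappa\sim1/q$. In particular $\sup_p\kappa(p)<1$. The tangent line to $\psi_p$ at $1/\kappa$ gives
\begin{equation}\label{Phi}
\Phi_p(u)-\Phi_p(\kappa)\ge\frac\kappa u-1-\log\frac\kappa u\ge0,\qquad\Phi_p(\kappa)\le\Phi_p(p)\le1+\log p .
\end{equation}

\section{Proof of Theorem \ref{thm1}}\label{aC}
Note that $e^{q^*-q}=w\ell/\log\ell$. In part (i) we thus have $\liminf w\ell/\log\ell>1$. Passing to subsequences, we may assume there that either $\liminf q\ell>0$ (Steps 1--3) or $q\ell\to0$ (Step 4). Steps 5 and 6 prove (ii).

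\medskip\noindent\textbf{Step 1. The two groups.} For $D\ge D_0$ put
\[
V_B=\av V_B,\qquad V_I=\av V_I,\qquad h=V_I-V_B,\qquad W(D)=V_I-\hat wh+\log h.
\]
Then $\av V_{B\cup I}=V_I-\hat wh=V_B+\hat ph$. Both $V_B$ and $V_I$ increase in $D$, while $h$ decreases. Denote their values at $D_0$ by $V_B^0,V_I^0,h_0$, and let $V_*=\av{\log(Z-b)}_I$.

Lemma~\ref{sample} gives $V_B^0=\log D_0+o_P(1)=o_P(\ell)$ and $V_*=\log\rho+O_P(1)$. Since $\log(1+v)\le\sqrt v$, for $D_0\le D\le2D_0$ we have
\[
0\le V_I-V_*\le\sqrt{(D+b)/\rho}\,\av{U^{-1/2}}_I=o_P(1).
\]
As $\log\rho\sim\ell$, it follows that $h_0/\ell\to1$ in probability. The assumption of (i) now gives
\[
\Gamma:=\hat w(h_0-1)-\log h_0\to\infty\quad\text{in probability}.
\]
Put $\hat\kappa=\kappa(\hat p)$. From $\hat p/p\to1$, $\hat w/w\to1$ and the behaviour of $\kappa$ at $0$ and $1$, we get $\hat\kappa/\kappa(p)\to1$ in probability.

\medskip\noindent\textbf{Step 2. A lower bound.} We claim that
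\begin{equation}\label{low}
\LL(\hat\theta)\ge\LL_0-o_P(1),\qquad\LL_0:=-1-W(D_0)-\Phi_{\hat p}(\hat\kappa).
\end{equation}
Fix $\gamma\in(0,1)$ and take $D=(1+\gamma)D_0$ and $\xi=\hat\kappa h_0$. W.h.p.\ this $\xi$ is at most $\Xi$ and is bounded away from zero.

On $I^c$ we have $V-\log D\ge\log(\gamma/2)$, and $\av{|V-\log D|}_{I^c}=o_P(1)$ by Lemma~\ref{sample}(c). Hence $\av{e^{-(V-\log D)/\xi}}_{I^c}=1+o_P(1)$. Let $\tilde h=V_I-\log D$. It equals $h_0-\log(1+\gamma)+o_P(1)$, so $0<\tilde h\le h_0$ w.h.p. Since $\ell=o(m)$ and $|B|\to\infty$,
\begin{align*}
\av V&=\log D+\hat p\tilde h+o_P(1)\le V_B^0+\hat ph_0+\gamma+o_P(1),\\
K(1/\xi)&\le\hat p\tilde h/\xi+\log\bigl(\hat w+\hat pe^{-\tilde h/\xi+K_I(1/\xi)}\bigr)+o_P(1).
\end{align*}
The term $K_I(1/\xi)$ can be removed at a cost $o_P(1)$. It suffices to check this in two cases. If $p\to0$, the second summand under the logarithm is at most $\hat p\to0$, because $V\ge\log D$ on $I$. If $\liminf p>0$, then $\xi\to\infty$ and $K_I(1/\xi)\le2K_I(1/2)/\xi$, where
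\[
e^{K_I(1/2)}\le(e^{V_I}/\rho)^{1/2}\av{U^{-1/2}}_I=O_P(1).
\]
Thus $K(1/\xi)\le\psi_{\hat p}(\tilde h/\xi)+o_P(1)\le\psi_{\hat p}(1/\hat\kappa)+o_P(1)$. By \eqref{prof}, $\LL^*(D,\xi)\ge\LL_0-\gamma-o_P(1)$. As $\gamma$ is arbitrary, \eqref{low} follows.

\medskip\noindent\textbf{Step 3. Location of the maximiser.} By \eqref{Phi}, $\LL_0\ge\Gamma-V_I^0-\log\hat p-2$. For $\xi\le0$, Lemmas \ref{env}(a) and \ref{sample}(d) give $\LL\le-V_I^0-\log\hat p+O_P(1)$. Hence $\hat\xi>0$ w.h.p.

For $0<\xi\le\Xi$, apply Lemma~\ref{del} with $S=B\cup I$ and put $\xi'=\xi/(1-\vartheta)$. Jensen's inequality in each group gives $K_S(r)\ge\psi_{\hat p}(rh)$. So, uniformly in $D$ and $\xi$,
\begin{equation}\label{up}
\LL^*(D,\xi)\le-1-W(D)-\Phi_{\hat p}(\xi'/h)+o(1).
\end{equation}
By \eqref{low}, the maximiser therefore satisfies
\begin{equation}\label{two}
\bigl[W(D)-W(D_0)\bigr]+\bigl[\Phi_{\hat p}(\xi'/h)-\Phi_{\hat p}(\hat\kappa)\bigr]\le o_P(1).
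\end{equation}
The second bracket is nonnegative. For $i\in I$ we have
\[
V_i-V_B\ge\log\frac{Z_i+D}{b+D}\ge\frac{Z_i-b}{Z_i+D},
\]
so the inequality between arithmetic and geometric means gives $\log h\ge V_*-V_I$. If $h\le1$, then $W(D)\ge V_*-1$ and the first bracket is at least $\Gamma-1-o_P(1)$. This contradicts \eqref{two}. Hence $1\le h\le h_0$ w.h.p. Monotonicity of $V_I$ and concavity in $h$ now give
\[
W(D)-W(D_0)\ge\hat w(h_0-h)+\log\frac h{h_0}\ge\Gamma\,\frac{h_0-h}{h_0-1}\ge0.
\]
Both brackets in \eqref{two} are thus $o_P(1)$. The first gives $h/h_0\to1$. The second gives $\xi'/(\hat\kappa h)\to1$ by \eqref{Phi}. This proves \eqref{main} when $\liminf q\ell>0$.

\medskip\noindent\textbf{Step 4. The case $q\ell\to0$.} We must show that $\hat\xi\to0$. Fix $\delta\in(0,1)$.

For $\delta\le\xi\le\Xi$, Lemma~\ref{del} with the minimum omitted and Lemma~\ref{sample}(c) give $\LL^*\le-1-\log(\delta D_0)+o_P(1)$. On the other hand, \eqref{L1} and \eqref{L3} give
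\[
\E[\log(1+Z);Z>b]\le\Lambda(b)\log(1+b)+\int_b^\infty\frac{\Lambda(z)}{1+z}\,dz\le Cq\ell+o(1)\to0.
\]
So for $D=2D_0$ we have $\av{|V-\log D|}=o_P(1)$ and $V-\log D\ge-\log2$. Hence $K(4/\delta)=o_P(1)$ and $\LL^*(2D_0,\delta/4)=-1-\log(\delta D_0/2)+o_P(1)$. This value is larger, so $\hat\xi<\delta$ w.h.p.

Now let $-1\le\xi\le-\delta$ and $T=\max_iZ_i$. Since $Z$ has a Gumbel limit, $T\to\infty$ in probability, $\av{Z^+}=o_P(T)$, and w.h.p.\ at least half of the $Z_i$ are below $T/2$. The right endpoint of $g_\theta$ is at least $T$, so these observations have
\[
t_i\ge\bigl(\delta T/(2\sigma)\bigr)^{1/|\xi|}\ge\delta T/(2\sigma)-1.
\]
Using $t^{1+\xi}e^{-t}\le2e^{-t/2}$, we get
\[
\LL\le\log(2/\sigma)+1/4-\delta T/(8\sigma)\le C_\delta-\log T.
\]
The Gumbel law with $\mu=0$ and $\sigma=1+\av{Z^+}=o_P(T)$ has $\LL\ge-\log\sigma-2-\av{e^{-Z}}$. Here $\av{e^{-Z}}=O_P(1)$, because $\E[e^{-Z};Z\ge-R/2]\le C$ by \eqref{L1}. Hence $\hat\xi>-\delta$ w.h.p., and (i) is proved.

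\medskip\noindent\textbf{Step 5. Tightness in (ii).} Choose $\delta\in(0,1/3)$ such that $w\le(1-3\delta)(\log\ell)/\ell$ for large $n$. Then $q\to\infty$ and $\rho/R\to\infty$. In Steps 5 and 6, $\LL$ and $V$ refer to the sample $\widetilde Y_i=(R+Z_i)/\rho$. By \eqref{L1} and \eqref{L2}, the law of $\widetilde Y$ converges to the Fr\'echet law, which has $\theta_0=(1/\alpha,1,1/\alpha)$. By \eqref{L4} and Lemma~\ref{sample}(b), the variables $\mathbb I\{Z\ge-R/2\}\log g_{\theta_0}(\widetilde Y)$ are bounded in $L^2$. Together with Lemma~\ref{sample}(a), this gives
\begin{equation}\label{lln}
\LL(\theta_0)\to\int g_{\theta_0}\log g_{\theta_0}\quad\text{in probability}.
\end{equation}

Let $J$ consist of the indices with $Z_i\le b$ and the index of the minimum. By \eqref{L3},
\[
\P\{Z\le b\}\le w^{1-Cb/R}\le(1-2\delta)(\log\ell)/\ell.
\]
Since $m\ge\ell$, w.h.p.\ $|J|/m\le(1-\delta)(\log\ell)/\ell$. The density of $\widetilde Y$ is at most $C$ where $Z>b$. Where $-R/2\le Z\le b$, it is at most $C\rho qe^{-q/2}\le CR$, by \eqref{dens}, \eqref{L1} and \eqref{L3}.

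For a non-minimal observation let $d_i=\widetilde Y_i-\min_j\widetilde Y_j$. Put $e_i=\log^+(1/d_i)$ if $i\notin J$, and $e_i=\log^+(1/(Rd_i))$ if $i\in J$. W.h.p.\ the minimum lies in $[R/(2\rho),1]$. Conditioning on such a value at most doubles the density of the other observations, so the conditional means of the $e_i$ are bounded. Therefore
\[
\sum_ie_i=O_P(m),\qquad-V_i\le-\log d_i\le e_i+\ell\,\mathbb I\{i\in J\}.
\]
If $0<\xi\le\ell^{1-\delta/2}$, omit $J$ in Lemma~\ref{del}. Then $\vartheta$ and $\vartheta\log(1+\xi)$ tend to zero, and $\LL^*\le-\log\xi+O_P(1)$ uniformly. If $\ell^{1-\delta/2}\le\xi\le\Xi$, omit only the minimum. This gives
\[
\LL^*\le-(1-\delta/2)\log\ell+(1-\delta)\log\ell+O_P(1)\to-\infty.
\]
Comparing with \eqref{lln}, we obtain $\hat\xi=O_P(1)$.

\medskip\noindent\textbf{Step 6. Consistency.} We finish with Wald's argument, as in \cite{D}. By Step 5 it suffices to treat maximisers $\theta_n$ over $-1\le\xi\le A$, for fixed $A\ge\max(1,1/\alpha)$. Pass to a subsequence along which \eqref{lln} holds almost surely and the empirical distribution functions converge uniformly to the Fr\'echet one almost surely.

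The limit is continuous. So for small $r$ the coefficient of $\log(1+r/\sigma)$ in Lemma~\ref{env}(b) eventually exceeds $1+1/(4A)$ in absolute value, for all $\mu$. Hence $\log\sigma_n$ is bounded. Taking $r=|\mu_n|/2$ shows that $\mu_n$ is bounded. Let $\theta$ be a limit point of $\theta_n$. On compact parameter sets, $\log g$ is jointly upper semicontinuous and bounded above. The portmanteau theorem thus gives, along a further subsequence,
\[
\int g_{\theta_0}\log g_{\theta_0}\le\limsup\LL(\theta_n)\le\int g_{\theta_0}\log g_\theta .
\]
By Gibbs' inequality, $\theta=\theta_0$. \qed

\section{Proofs of Corollary \ref{cor} and Theorem \ref{thm2}}\label{aD}
\textbf{The corollary.} We use the notation of Step 3 at the maximiser, with $\kappa=\kappa(p)$. By that step, \eqref{up} is an equality up to $o_P(1)$. With $\Delta=\av V_S-\min_iV_i\ge0$ and \eqref{prof}, this means that
\[
K(1/\xi)-\Delta/m=\psi_p(1/\kappa)+o_P(1).
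\]
The smallest observation alone gives $K(1/\xi)\ge(1-1/m)\Delta/\xi-\log m$. Hence $\Delta=O_P(\Xi\log m)=o_P(m)$. Moreover, $\av V_S=W(D)-\log h=p\ell+o_P(\ell)$. Now \eqref{prof} and \eqref{kappa} give
\[
\nu/\ell\to p-\kappa\psi_p(1/\kappa)=1+\kappa\log t_p .
\]
Also $\log(D-D_0)\le V_B=\av V_S-\hat ph=o_P(\ell)$, so $D=o_P(R)$. It remains to substitute these relations into
\[
\hat Q_n(u)/c=1-D/R+\exp\{\nu-\ell-\xi\log\log(1/u)\}.
\]

\noindent\textbf{The theorem.} The proofs of Theorem~\ref{thm1}(i) and of the corollary use the impurity only through \eqref{L3}, Lemma~\ref{sample}(b) and $\log\rho\sim\ell$. Let $\Lambda_2^\circ$ be the function $\Lambda_2$ of the non-truncated model. After truncation,
\[
\Lambda_2=\bigl(\Lambda_2^\circ-k\eps\bar F_2(M)\bigr)^+/F_2(M),\qquad q\ge\Lambda_2^\circ(0)\bigl(1-(M/c)^{-\alpha/2}\bigr).
\]
So $\Lambda_2^\circ(0)\le Cq$, and \eqref{L3} still holds. Take $\rho=R$. Since $q$ is bounded, $q\le Cp$. Lemma~\ref{sample}(b) then follows from \eqref{dens}, \eqref{L3} and the unchanged bound on $\Lambda_1+|\Lambda_1'|$ in its proof. \qed

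\section{Proof of Theorem \ref{thm3}}\label{aE}
\textbf{Step 1. A necessary condition for a root.} Let $t_0=\max_it_i$, $u_i=\log(t_0/t_i)\ge0$ and $v_i=\xi u_i$. For $\xi\ne0$, differentiate $\LL$ with respect to $\log|\sigma/\xi|$, $\xi$ and the endpoint. The likelihood equations become
\begin{equation}\label{score}
\av{1-t}=0,\qquad\av{(1-t)u}=1,\qquad\av{(1-t)e^{-v}}=-\xi\av{e^{-v}}.
\end{equation}
For $\xi=0$ the last equation is replaced by $\av{(1-t)u^2}=2\av u$.

Put $\chi(y)=e^{-\xi y}+\xi y\av{e^{-v}}$ if $\xi\ne0$, and $\chi(y)=y^2-2y\av u$ if $\xi=0$. Then $\chi$ is strictly convex and $\av{(1-t)\chi(u)}=0$. Suppose that $\chi(0)<\av{\chi(u)}$. Since one of the $u_i$ is zero, $\chi-\av{\chi(u)}$ changes sign exactly once on $[0,\infty)$, from minus to plus, at some point $y_0$. Therefore
\[
0=\av{(t_0e^{-y_0}-t_0e^{-u})(\chi(u)-\av{\chi(u)})}>0,
\]
a contradiction. So every root satisfies $\av{\chi(u)}\le\chi(0)$, that is,
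\begin{equation}\label{nec}
\av{e^{-v}}(1+\av v)\le1\quad(\xi\ne0),\qquad\av{u^2}\le2\av u^2\quad(\xi=0).
\end{equation}

\noindent\textbf{Step 2. Samples with a large cluster.} Fix $\omega\in(1/2,1)$. We claim that there are $r_0,\eta_0\in(0,1)$ with the following property.
\begin{quote}
$(*)$ If the $v_i$ have a common sign, $r=\av v\in[-r_0,3]\setminus\{0\}$, and at least $\omega m$ of them satisfy $|v_i|\le\eta_0|r|$, then $\av{e^{-v}}(1+r)>1$.
\end{quote}
Split the empirical measure into a part of mass $\omega$ carried by the small values, and the rest. By Jensen's inequality, for some $\eta\in[0,\eta_0]$,
\[
\av{e^{-v}}\ge\phi(\eta,r):=\omega e^{-\eta r}+(1-\omega)e^{-(1-\omega\eta)r/(1-\omega)}.
\]
The function $((1+r)\phi(\eta,r)-1)/r^2$ extends continuously to $r=0$. At $(0,0)$ it equals $1/(2-2\omega)-1>0$. It is also positive for $\eta=0$ and $r>0$, since $\phi(0,r)\ge(1+e^{-2r})/2=1/(1+\tanh r)$. Compactness proves $(*)$.

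Let $d_i=Z_i+D_0$. Since $0<p<1/2$, there are $\omega\in(1/2,1)$ and $\lambda>0$ such that w.h.p.\ at least $\omega m$ indices have $d_i\le2D_0$, and at least $\lambda m$ have $d_i\ge R$. We call the first set the cluster. Recall that $D_0=o_P(R)$.

For $\xi=0$ we have $u_i=d_i/\sigma$. The Cauchy--Schwarz inequality outside the cluster gives $\av{u^2}\ge(1-o_P(1))\av u^2/(1-\omega)$, contrary to \eqref{nec}. For $\xi\ne0$ we have $v_i=\log(1+\gamma d_i)$, where $\gamma$ has the sign of $\xi$. Write $r=\av v$. All estimates below are uniform in $\gamma$ and $\xi$.

\medskip\noindent\textbf{Step 3. Positive shapes.} Suppose that $\gamma\le1/(2D_0)$. Then $v\le\log2$ on the cluster, so $\av{e^{-v}}\ge1/4$, and \eqref{nec} gives $r\le3$. From $\lambda\log(1+\gamma R)\le r\le3$ we get $\gamma R\le Cr$. On the cluster, therefore, $v\le2\gamma D_0\le CrD_0/R$, and $(*)$ contradicts \eqref{nec}.

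Thus $\gamma>1/(2D_0)$. On the cluster $v\le y:=\log(4\gamma D_0)$. Using $v_i\ge\log(\gamma d_i)$ for the non-minimal observations and Step 1 of Appendix~\ref{aC}, we get w.h.p.
\[
r\ge(1-1/m)(\log\gamma+V_B^0+\hat ph_0)\ge(1-1/m)(y+0.9\,p\ell).
\]
Since $\av t=1$, we have $\av{t\log t}\ge0$, and the second equation in \eqref{score} gives $r\le\xi(1+\log t_0)$. The identity $\av t=1$ also gives $t_0\le2e^{y/\xi}$ and $t_0\le m$. If $y\le m$, the first bound yields $(1+\log2)\xi\ge0.9\,p\ell-2$. If $y>m$, the second yields $\xi\ge(m-1)/(1+\log m)$. In both cases $\xi>p\ell/2$ for large $n$, by \eqref{C3}.

\medskip\noindent\textbf{Step 4. Negative shapes.} Let $-1<\xi<0$. Now $|v|$ is a convex increasing function of $d$ vanishing at $0$, so $|v|\le2D_0|r|/(\lambda R)$ on the cluster. By $(*)$ and \eqref{nec}, $r<-r_0$.

The limit law \eqref{disc} has unbounded support, so $d^*=\max_id_i$ satisfies $d^*/R\to\infty$ in probability. All but $o_P(m)$ indices have $d_i\le\sqrt{Rd^*}$. Since $|\gamma|<1/d^*$, these indices have $|v_i|=o_P(1)$ uniformly. The remaining fraction $f=o_P(1)$ thus contributes at least $r_0/2$ to $|r|$. By Jensen's inequality, $\av{e^{-v}}\ge fe^{r_0/(2f)}\to\infty$. So \eqref{nec} gives $r\le-1+o_P(1)$. Finally, by \eqref{score},
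\[
\xi=r+\frac{\av{|v|e^{-|v|/|\xi|}}}{\av{e^{-|v|/|\xi|}}}.
\]
The fraction increases in $|\xi|$, and it is $o_P(1)$ at $|\xi|=1$ because $ye^{-y}$ is bounded for $y\ge0$. Hence $\xi\le-1+o_P(1)$. \qed

\begin{thebibliography}{99}
\bibitem{BS17} A. B\"ucher, J. Segers. On the maximum likelihood estimator for the generalized extreme-value distribution. \emph{Extremes} 20 (2017), 839--872.
\bibitem{BS18} A. B\"ucher, J. Segers. Maximum likelihood estimation for the Fr\'echet distribution based on block maxima extracted from a time series. \emph{Bernoulli} 24 (2018), 1427--1462.
\bibitem{D} C. Dombry. Existence and consistency of the maximum likelihood estimators for the extreme value index within the block maxima framework. \emph{Bernoulli} 21 (2015), 420--436.
\bibitem{DF} C. Dombry, A. Ferreira. Maximum likelihood estimators based on the block maxima method. \emph{Bernoulli} 25 (2019), 1690--1723.
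\bibitem{Hu} K. Hu, K. Wang, C. Constantinescu, Z. Zhang, C. Ling. Extreme limit theory of competing risks under power normalization. arXiv:2305.02742 (2023).
\bibitem{NEC} J. Ne\v slehov\'a, P. Embrechts, V. Chavez-Demoulin. Infinite mean models and the LDA for operational risk. \emph{Journal of Operational Risk} 1 (2006), 3--25.
\bibitem{PM} V. Panov, E. Morozova. Extreme value analysis for mixture models with heavy-tailed impurity. arXiv:2103.07689 (2021).
\bibitem{RS} M. Reverbel, J. Segers. Unrestricted conditional maximum likelihood estimation for a Fr\'echet regression model. arXiv:2609.14607 (2026).
\bibitem{Smith} R. L. Smith. Maximum likelihood estimation in a class of nonregular cases. \emph{Biometrika} 72 (1985), 67--90.
\bibitem{ZS} L. Zhang, B. Shaby. Uniqueness and global optimality of the maximum likelihood estimator for the generalized extreme value distribution. arXiv:2008.06400 (2020).
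\end{thebibliography}
\end{document}
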